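\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cG}{\mathcal G}
\newcommand{\cV}{\mathcal V}
\newcommand{\lopt}{\lambda_{\mathrm{opt}}}
\newcommand{\fps}{f_{\mathrm{PS}}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\Tr}{Tr}

\title{Adaptive Regularization for Random Features at Nearly Parametric Cost:\\ A Path-Stacking Rule with Exact Oracle Guarantees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kernel ridge regression with random features (KRR-RF) needs a regularization parameter, which must be chosen from the data. Wang, Chen and Wang showed that a neighboring early-stopping rule matches the oracle \emph{rate} up to a logarithmic factor, under source, capacity and feature budget conditions. We show that the oracle \emph{risk} can be matched, with leading constant one and without these conditions. Our rule combines $O(\log^2n)$ ridge solutions, with weights fitted to their leave-one-out predictions. It uses all $n$ observations and involves no unknown constant.

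With high probability, its excess risk exceeds that of every ridge solution with parameter at least $\mathrm{polylog}(n)/n$, even one picked in hindsight, by at most $\mathrm{polylog}(n)(1+\|u\|^2)/n$. Here $u$ is the coefficient vector of that solution. The bound holds for every number of features, under random design, heteroscedastic noise and misspecification, and it extends to linear combinations of ridge solutions. No estimator has a remainder of smaller order than $1/n$, and every rule that returns a single ridge solution can lose $n^{-3/4}$. As a consequence, the minimax rate is attained with no logarithmic loss, with the feature budget of oracle tuning, and beyond the saturation point of ridge regression.
\end{abstract}

\section{Introduction}

Kernel methods fit nonlinear models by linear algebra, at a cost that grows quickly with the sample size $n$. Random features \cite{RR07} lower this cost by replacing the kernel with an average of $M$ products of explicit functions. The resulting estimator, KRR-RF, keeps the minimax rate of exact kernel ridge regression if $M$ is large enough and the parameter $\lambda$ is set at an oracle scale $\lopt$ \cite{CD07,RR17,W26}. That scale depends on unknown exponents.

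Wang, Chen and Wang \cite{WCW} choose $\lambda$ by a neighboring early-stopping rule (NESR). Their main theorem, restated below as Theorem~\ref{thm:old}, leaves three gaps between the adaptive estimator and the oracle. The error bound is larger by a factor of order $\log^4n$. The feature budget is set by the smallest parameter on the path, so it is polynomially larger than the oracle's and can be nearly $n^2$. Finally, the stopping threshold contains an unknown constant. We ask whether adaptation needs to cost anything at first order, even a constant factor.

\paragraph*{Related literature on adaptive parameter selection.}
One group of results concerns rates. Balancing principles for kernel methods are studied in \cite{DPR10,BMM19}, and neighboring comparisons for exact kernel ridge regression are due to Lin \cite{Lin24}. After \cite{WCW}, Nguyen and M\"ucke \cite{NM26} gave a discrepancy principle for spectral methods with random features. It attains the minimax rate without a $\log n$ factor for all well-specified smoothness levels, given the noise variance, and it also selects $M$. These results hold up to multiplicative constants.

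A second group concerns data splitting. Hold-out selection is rate-adaptive \cite{CY10}, and cross-validation satisfies oracle inequalities with leading constant $1+\epsilon$ \cite{VDL06}. The benchmark there is trained on part of the data, and the remainder is governed by the size of the validation set. For ridge regression on the full sample, uniform consistency of leave-one-out or generalized cross-validation is known under distributional assumptions on the features \cite{PWRT21,MS24}.

The closest result is that of Bellec and Yang \cite{BY20}. They aggregate Tikhonov estimators with leading constant one and remainder $O(1/n)$, for the in-sample error under a fixed design and Gaussian noise of known variance. To our knowledge, no counterpart is available for the out-of-sample error under an arbitrary random design. Our rule is a penalized form of stacking, which goes back to Wolpert \cite{Wo92} and Breiman \cite{Br96}. The contribution is its analysis.

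\paragraph*{Our Contribution.}
Theorem~\ref{thm:main} is an oracle inequality with leading constant one against the realized full-sample regularization path and its linear span. It assumes only bounded features and a moment condition on the response. Corollary~\ref{cor:rate} deduces the minimax rate with the three gaps above closed. Theorem~\ref{thm:lower} shows that, for bounded coefficient vectors, the remainder is optimal up to logarithms and is out of reach of every stopping rule. The main tool is a decoupling inequality. It implies that, along the ridge path, leave-one-out validation is as accurate as a fresh sample of size $n/\mathrm{polylog}(n)$.

\section{Preliminaries}

\subsection{Kernel Ridge Regression with Random Features}

Let $D=\{(x_i,y_i)\}_{i=1}^n$, $n\ge3$, be drawn independently from a law $\rho$ on $\mathcal X\times\R$. Write $f_\rho(x)=\E[y\mid x]$, and let $\|\cdot\|_\rho$ be the $L^2$ norm of the marginal law of $x$. The excess risk of $f$ is $\|f-f_\rho\|_\rho^2$. The kernel is $K(x,x')=\int\phi(x,\omega)\phi(x',\omega)\,d\pi(\omega)$. Given independent draws $\omega_1,\dots,\omega_M$ from $\pi$, independent of $D$, put
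\[
\phi_M(x)=M^{-1/2}\big(\phi(x,\omega_j)\big)_{j\le M},\qquad \phi_i=\phi_M(x_i),\qquad \widehat\Sigma=\frac1n\sum_i\phi_i\phi_i^\top .
\]
Let $\Sigma=\E_x[\phi_M(x)\phi_M(x)^\top]$. The KRR-RF estimator is
\[
f_\lambda=u_\lambda^\top\phi_M,\qquad u_\lambda=(\widehat\Sigma+\lambda)^{-1}\frac1n\sum_iy_i\phi_i .
\]
A superscript $-i$ means that the $i$th term is dropped from both sums, with the factor $1/n$ unchanged.

\subsection{Assumptions and the Known Adaptive Rate}

Let $L$ be the integral operator of $K$ on $L^2$, and let $\phi_\omega=\phi(\cdot,\omega)$. The following conditions are those of \cite{WCW}, except that we allow $r>1$. Our main theorem uses only the first two.

\begin{assumption}\label{a1}
$|\phi(x,\omega)|\le\kappa$ for all $x$ and $\omega$, where $\kappa\ge1$.
\end{assumption}
\begin{assumption}\label{a2}
$\E[|y|^p\mid x]\le\frac12p!B^{p-2}\sigma^2$ for all $x$ and all integers $p\ge2$.
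\end{assumption}
\begin{assumption}\label{a3}
$f_\rho=L^rh$ with $r>0$ and $\|h\|_\rho\le R$.
\end{assumption}
\begin{assumption}\label{a4}
$\Tr[L(L+\lambda)^{-1}]\le Q^2\lambda^{-\gamma}$ for all $\lambda>0$, where $\gamma\in[0,1]$.
\end{assumption}
\begin{assumption}\label{a5}
$\sup_\omega\|(L+\lambda)^{-1/2}\phi_\omega\|_\rho^2\le F\lambda^{-\alpha}$ for all $\lambda>0$, where $\alpha\in[0,1]$.
\end{assumption}

Define
\[
\lopt=n^{-\frac1{2r+\gamma}},\qquad
\beta=\begin{cases}\alpha,&r\le1/2,\\ \alpha+(2r-1)(1+\gamma-\alpha),&1/2\le r\le1,\\ 2r-1+\gamma,&r\ge1.\end{cases}
\]
For $r\le1$ and $2r+\gamma>1$, oracle tuning attains the minimax rate $n^{-r/(2r+\gamma)}$ with about $\lopt^{-\beta}\log n$ features \cite{RR17,WCW}. The adaptive guarantee is quoted for comparison only.

\begin{theorem}[{\cite[Theorem 2]{WCW}}]\label{thm:old}
Let Assumptions \ref{a1}--\ref{a5} hold with $r\le1$ and $2r+\gamma>1$, and let the NESR grid cover $\lopt$. Let $\lambda_{\mathrm{end}}\asymp\log(n/\delta)/n$ be its last point. If $M\gtrsim\lambda_{\mathrm{end}}^{-\beta}\log(n/\delta)$, then with probability at least $1-\delta$ the selected parameter $\lambda_{ES}$ satisfies
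\[
\|f_{\lambda_{ES}}-f_\rho\|_\rho\lesssim n^{-\frac r{2r+\gamma}}\log^4(n/\delta).
\]
\end{theorem}

\section{Method}

\subsection{Motivation and Key Comparison Estimate}

A stopping rule adds up the differences of neighboring estimators, with weight one before the stopping index and weight zero after it. We allow real weights instead. The risk is then a convex quadratic function of the weights, and its curvature can absorb the error made in estimating it.

Fix $\delta\in(0,1)$ and put
\[
\ell=\log(n/\delta),\qquad \mu=\ell^7/n .
\]
In each interval $[2^j\kappa^2\mu,2^{j+1}\kappa^2\mu]$, $0\le j<\lceil2\log_2n\rceil$, take the $q=\lceil\log n\rceil$ Chebyshev nodes of the first kind. Call the resulting points $\lambda_1,\dots,\lambda_J$, so that $J=O(\log^2n)$. For $a\in\R^J$ write
\[
g_a=\sum_ka_kf_{\lambda_k},\qquad g_a^{-i}=\sum_ka_kf^{-i}_{\lambda_k}.
\]
For $a_0\in\R$ and $a,b\in\R^J$, define
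\[
G(a_0,a;b)=\frac1n\sum_i\big(a_0y_i-g_a^{-i}(x_i)\big)g_b^{-i}(x_i)-\int\big(a_0y-g_a(x)\big)g_b(x)\,d\rho .
\]
Up to a factor $-2$, $G(1,a;b)$ is the error of the leave-one-out estimate of the derivative of the risk at $a$ in direction $b$.

\begin{proposition}\label{prop:key}
Let Assumption \ref{a1} hold with $\kappa=1$, and let $|y|\le1$ almost surely. Put
\[
|a|^2=\sum_ka_k^2(1+\|u_{\lambda_k}\|)^2,\qquad [b]^2=\|g_b\|_\rho^2+\mu|b|^2 .
\]
There are absolute constants $C_1,\ell_1$ with the following property. If $\ell\ge\ell_1$, then conditionally on the features, with probability at least $1-\delta/2$,
\[
|G(a_0,a;b)|\le C_1\sqrt{\mu/\ell}\,\big(a_0^2+|a|^2\big)^{1/2}\,[b]\qquad\text{for all }a_0,a,b.
\]
\end{proposition}

The bound scales with the realized norm $\|g_b\|_\rho$. It therefore benefits from any cancellation among the estimators that make up $g_b$.

\subsection{Path-Stacking Rule for KRR-RF}

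Put $\nu_\lambda=\ell^2+\kappa\|u_\lambda\|$ and
\begin{equation}\label{eq:crit}
\widehat\cV(a)=\frac1n\sum_i\big(y_i-g_a^{-i}(x_i)\big)^2+\mu\sum_ka_k^2\nu_{\lambda_k}^2 .
\end{equation}
The \emph{path-stacking estimator} is
\[
\fps=g_{\widehat a},\qquad \widehat a=\argmin_{a\in\R^J}\widehat\cV(a).
\]
If a single parameter is wanted, let $\widehat\lambda$ be a grid point whose coordinate vector minimizes $\widehat\cV$ among the $J$ coordinate vectors. Both rules use only the data, the features, $\kappa$ and $\delta$.

The finite grid represents the whole continuous path.

\begin{proposition}\label{prop:int}
Let Assumption \ref{a1} hold and let $\max_i|y_i|\le\ell^2$. For every $\lambda\ge\kappa^2\mu$ there is $a^\lambda\in\R^J$ such that
\[
\sum_k(a_k^\lambda)^2\nu_{\lambda_k}^2\le8\nu_\lambda^2,\qquad\|g_{a^\lambda}-f_\lambda\|_\infty\le2\nu_\lambda/n .
\]
\end{proposition}

\begin{remark}[Computational Comparison]
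No refitting is needed, because $f_\lambda^{-i}(x_i)=(f_\lambda(x_i)-h_iy_i)/(1-h_i)$ with $h_i=\phi_i^\top(\widehat\Sigma+\lambda)^{-1}\phi_i/n$. Diagonalizing $\widehat\Sigma$ and rotating the features costs $O(nM^2+M^3)$, the order of one ridge fit. After that, minimizing \eqref{eq:crit} costs $O(nMJ+nJ^2+J^3)$. The output is again a linear function of the $M$ features. The grid has $O(\log^2n)$ points, whereas the grid in Theorem~\ref{thm:old} has about $n/\log n$.
\end{remark}

\section{Theory}

\begin{theorem}\label{thm:main}
Let Assumptions \ref{a1} and \ref{a2} hold. There is a constant $C$, depending only on $B$ and $\sigma$, such that for all $n\ge3$, $M\ge1$ and $\delta\in(0,1)$ the following hold with probability at least $1-\delta$, conditionally on the features.

\emph{(i)} Simultaneously for all finite combinations $f=\sum_jc_jf_{\theta_j}$ with $c_j\in\R$ and $\theta_j\ge\kappa^2\mu$,
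\begin{equation}\label{eq:main}
\|\fps-f_\rho\|_\rho^2\le\|f-f_\rho\|_\rho^2+\frac{C\ell^7}n\Big(\ell^2+\sum_j|c_j|\nu_{\theta_j}\Big)^2 .
\end{equation}
In particular,
\[
\|\fps-f_\rho\|_\rho^2\le\inf_{\lambda\ge\kappa^2\mu}\Big\{\|f_\lambda-f_\rho\|_\rho^2+\frac{C\ell^7}n\big(\ell^4+\kappa^2\|u_\lambda\|^2\big)\Big\}.
\]

\emph{(ii)} The selected parameter satisfies
\[
\|f_{\widehat\lambda}-f_\rho\|_\rho\le(1+C\ell^{-1/2})\min_{k\le J}\big\{\|f_{\lambda_k}-f_\rho\|_\rho+C\sqrt\mu\,\nu_{\lambda_k}\big\}.
\]
\end{theorem}

The competitor in \eqref{eq:main} is trained on the full sample, and its weights and parameters may depend on both $D$ and $\rho$. The theorem places no condition on $M$. The budget matters only through the quality of the competitor.

\begin{corollary}\label{cor:rate}
Let Assumptions \ref{a1}--\ref{a5} hold with $\gamma>0$ and any $r>0$ such that $2r+\gamma>1$. There are constants $c,C,n_0>0$, depending only on the parameters in the assumptions, with the following property. If $n\ge n_0$, $\delta\ge\exp(-n^c)$ and
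\[
M\ge C\lopt^{-\beta}\log(n/\delta),
\]
then with probability at least $1-2\delta$,
\[
\|\fps-f_\rho\|_\rho\le Cn^{-\frac r{2r+\gamma}}\log\frac2\delta .
\]
For $r\le1$, the single KRR-RF estimator $f_{\widehat\lambda}$ obeys the same bound.
\end{corollary}

\begin{remark}
Relative to Theorem~\ref{thm:old}, the factor $\log^4n$, the unknown threshold and the restriction $r\le1$ are gone. Up to logarithms, the budget falls from $n^\beta$ to $n^{\beta/(2r+\gamma)}$. For $r=\gamma=1$, it falls from $n^2$ to $n^{2/3}$. Moreover, the proof shows that the remainder at $\lopt$ is polynomially smaller than the squared minimax rate as soon as $M\gtrsim\lopt^{-\alpha}\ell$. In that range, any other bound for $f_{\lopt}$ passes to $\fps$ with its constant unchanged.
\end{remark}

Selection is known to be inferior to aggregation for a fixed dictionary \cite{JRT08}. The next theorem shows that this persists on the ridge path. Write
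\[
\mathrm{Reg}(f)=\|f-f_\rho\|_\rho^2-\inf_{\lambda\ge\mu}\|f_\lambda-f_\rho\|_\rho^2 .
\]

\begin{theorem}\label{thm:lower}
Fix $\delta$. There is an absolute constant $c>0$ such that the following hold for all large $n$. The problems satisfy Assumptions \ref{a1} and \ref{a2} with $\kappa=1$ and absolute $B,\sigma$.

\emph{(i)} For every estimator $\widetilde f$ there is a problem on which, with probability at least $c$, both $\sup_\lambda\|u_\lambda\|\le1/c$ and $\mathrm{Reg}(\widetilde f)\ge c/n$.

\emph{(ii)} For all sufficiently large $M$ and every rule $\widetilde\lambda>0$ based on the data and the features, there is a problem on which, with probability at least $c$, both $\sup_\lambda\|u_\lambda\|\le1/c$ and $\mathrm{Reg}(f_{\widetilde\lambda})\ge cn^{-3/4}$.
\end{theorem}

By contrast, Theorem~\ref{thm:main} gives $\mathrm{Reg}(\fps)\lesssim\ell^{11}/n$ whenever the coefficient vectors are bounded. We now deduce Theorem~\ref{thm:main} from the two propositions. All other proofs are in the appendices.

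\paragraph*{Proof of Theorem \ref{thm:main}.}
We may assume $\ell\ge\ell_0$ for a large constant $\ell_0=\ell_0(B,\sigma)$. Otherwise $n$ and $1/\delta$ are bounded, and $n^{-1}\sum_iy_i^2\le\sigma^2/\delta$ with probability at least $1-\delta$. Then $\widehat\cV(\widehat a)\le\widehat\cV(0)$ and $\lambda\|u_\lambda\|^2\le n^{-1}\sum_iy_i^2$ bound both estimators by a constant, and it suffices to enlarge $C$.

\emph{Truncation.} With $B_0=\max\{B,\sigma\}$, Assumption~\ref{a2} gives $\E[e^{|y|/(2B_0)}\mid x]\le2$. Put $y^\circ=y\mathbf 1\{|y|\le\ell^2\}$ and $f^\circ(x)=\E[y^\circ\mid x]$. For $\ell\ge\ell_0$ we have $\|f^\circ-f_\rho\|_\infty\le1/n$, and all $y_i=y_i^\circ$ with probability at least $1-\delta/2$.

Apply Proposition~\ref{prop:key} to the responses $y^\circ/\ell^2$, the features $\phi_M/\kappa$ and the parameters $\lambda/\kappa^2$. In these units the penalty in \eqref{eq:crit} is $\mu|a|^2$. Put $\epsilon=C_1\ell^{-1/2}\le1/2$ and
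\[
\cV(a)=\|g_a-f^\circ\|_\rho^2+\mu|a|^2 .
\]
The derivative of $\cV-\widehat\cV$ at $a$ in direction $b$ is $2G(1,a;b)$.

\emph{Part (i).} Let $a\in\R^J$ and $b=\widehat a-a$. The derivative of $\widehat\cV$ vanishes at $\widehat a$, and $\cV$ is quadratic. Hence
\[
\cV(\widehat a)-\cV(a)=2G(1,\widehat a;b)-[b]^2\le2\epsilon\sqrt{\mu(1+|\widehat a|^2)}\,[b]-[b]^2\le\mu(1+|\widehat a|^2).
\]
The term $\mu|\widehat a|^2$ cancels. In the original units,
\begin{equation}\label{eq:grid}
\|\fps-f^\circ\|_\rho^2\le\|g_a-f^\circ\|_\rho^2+\mu\Big(\ell^4+\sum_ka_k^2\nu_{\lambda_k}^2\Big)\qquad\text{for all }a .
\end{equation}
Given $f$, put $H=\ell^2+\sum_j|c_j|\nu_{\theta_j}$ and $a=\sum_jc_ja^{\theta_j}$. By Proposition~\ref{prop:int}, the right side of \eqref{eq:grid} is at most $(\|f-f_\rho\|_\rho+3H/n)^2+9\mu H^2$. Since $\|f-f_\rho\|_\rho\le CH$ and $\mu\ge1/n$, this is at most $\|f-f_\rho\|_\rho^2+C\mu H^2$. Replacing $f^\circ$ by $f_\rho$ on the left costs at most $CH(1+\sqrt\mu)/n\le C\mu H^2$.

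\emph{Part (ii).} Return to the normalized units. Let $a'$ be the selected coordinate vector, let $a$ be any other, and put $b=a'-a$. Since $\widehat\cV(a')\le\widehat\cV(a)$,
\[
\cV(a')-\cV(a)\le G(2,a+a';b)\le\epsilon\sqrt\mu\,(2+|a|+|a'|)\,[b].
\]
The triangle inequality gives $[b]\le\cV(a)^{1/2}+\cV(a')^{1/2}$. Dividing by this sum and using $\sqrt\mu|a|\le\cV(a)^{1/2}$, and likewise for $a'$, we obtain
\[
(1-\epsilon)\cV(a')^{1/2}\le(1+\epsilon)\cV(a)^{1/2}+2\epsilon\sqrt\mu .
\]
Undoing the normalization and the truncation proves (ii). \qed

\section{Conclusion}

Stacking the KRR-RF path matches the best ridge solution in hindsight, and the best combination of such solutions, up to an additive remainder. For bounded coefficient vectors the remainder is parametric up to logarithms, which no stopping rule can guarantee. The results are theoretical. The logarithmic powers in $\mu$ and $\nu_\lambda$ have not been optimized and are too large for direct use at moderate $n$. Corollary~\ref{cor:rate} omits the finite-rank case $\gamma=0$ and extremely small $\delta$, where only Theorem~\ref{thm:main} applies. As in \cite{WCW}, the number of features is given. We do not know whether the dependence of the remainder on $\|u_\lambda\|$ can be removed.

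\appendix

\section{Probabilistic Tools}

We use two standard inequalities for independent, identically distributed vectors $z_1,\dots,z_m$ in a separable Hilbert space. The constant $C$ is absolute.

\begin{itemize}
\item[(F1)] Let $A=\E[z\otimes z]$, and let $\widehat A$ be its empirical version. If $\|(A+\lambda)^{-1/2}z\|^2\le b$ almost surely, with $b\ge1$, then
\[
\PP\big(\|(A+\lambda)^{-1/2}(\widehat A-A)(A+\lambda)^{-1/2}\|>1/4\big)\le Cb\,e^{-m/(Cb)} .
\]
This is the operator Bernstein inequality with intrinsic dimension \cite{Tr15,Mi17}. The summands have norm at most $b/m$, their total variance is dominated by $(b/m)A(A+\lambda)^{-1}$, and $\Tr[A(A+\lambda)^{-1}]\le b$.

\item[(F2)] If $\E\|z\|^k\le\frac12k!v^2b^{k-2}$ for all $k\ge2$, then with probability at least $1-2e^{-t}$ the sample mean is within $C(v\sqrt{t/m}+bt/m)$ of $\E z$ \cite{PS86}. By integration, the $L^p$ norm of this deviation is at most $C(v\sqrt{p/m}+bp/m)$ for $p\ge2$.
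\end{itemize}

Write $Z_i=(x_i,y_i)$, and let $Z_1',\dots,Z_n'$ be an independent copy of the sample. The first lemma compares leave-one-out validation with validation on fresh data. Its use of Markov's polynomial inequality along a resampling semigroup is taken from analysis on the discrete cube \cite{EI20}. A related decoupling for Rademacher and Gaussian polynomials is due to O'Donnell and Zhao \cite{OZ16}.

\begin{lemma}\label{lem:dec}
Let $\psi(z;z_1,\dots,z_{n-1})$ be bounded and symmetric in its last $n-1$ arguments, with $\int\psi(z;\cdot)\,d\rho(z)=0$. Suppose that $\psi$ is a finite sum of bounded functions, each depending on at most $m$ of its $n$ arguments. Put $\tau=1/(4m^2)$, and let $\xi_i$ be independent Bernoulli$(\tau)$ variables, independent of both samples. Then for $1\le p<\infty$,
\[
\Big\|\frac1n\sum_i\psi(Z_i;D^{-i})\Big\|_{L^p}\le2\,\Big\|\frac1{n\tau}\sum_i\xi_i\psi(Z_i';D^{-1})\Big\|_{L^p}.
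\]
\end{lemma}

\begin{proof}
Let $S(D)$ be the average on the left. For $t\in[0,1]$ take Bernoulli$(t)$ variables $\xi_i$, and form $D^\xi$ by replacing $Z_i$ with $Z_i'$ whenever $\xi_i=1$. Put $P_tS=\E[S(D^\xi)\mid D]$. This is a polynomial in $t$ of degree at most $m$, and $\|P_tS\|_{L^p}\le\|S\|_{L^p}$.

Choose $W=W(D)$ of unit dual norm with $\E[WS]=\|S\|_{L^p}$. The polynomial $t\mapsto\E[WP_tS]$ is bounded by $\|S\|_{L^p}$ on $[0,1]$. By Markov's inequality, its derivative there is at most $2m^2\|S\|_{L^p}$ in absolute value. Therefore $\|P_\tau S\|_{L^p}\ge\frac12\|S\|_{L^p}$.

Now take $t=\tau$. The $i$th term of $S(D^\xi)$ has conditional mean zero when $\xi_i=1$, and $(D^\xi)^{-i}$ does not depend on $\xi_i$. Thus
\[
P_\tau S=\frac{1-\tau}n\sum_i\E\big[\psi(Z_i;(D^\xi)^{-i})\mid D\big]
=\frac{1-\tau}{n\tau}\,\E\Big[\sum_i\xi_i\psi(Z_i;(D^\xi)^{-i})\,\Big|\,D\Big].
\]
Fix $\xi\ne0$, and let $i_0$ be its first nonzero index. For every $i$ with $\xi_i=1$, the sample $(D^\xi)^{-i}$ consists of the retained points and $\sum_j\xi_j-1$ fresh points. By symmetry, we may replace it by $(D^\xi)^{-i_0}$ inside the expectation. Given $\xi$, this last sample has the law of $D^{-1}$ and is independent of $\{Z_i:\xi_i=1\}$. Jensen's inequality finishes the proof.
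\end{proof}

A superscript $(j)$ means that $Z_j$ is replaced by $Z_j'$, and $\E'$ integrates over the replacement. The second lemma adapts the quantile argument of \cite[Section 3.6]{BLM13} to allow an exceptional set.

\begin{lemma}\label{lem:conc}
Let $W=W(D)$ have median $w$, and let $s>0$. Suppose that for $D$ in a set $\cG$ we have $|W-W^{(j)}|\le s$ for all $j$ and all replacements, and $\sum_j\E'(W-W^{(j)})_+^2\le s^2$. Then for all integers $k\ge0$,
\[
\PP(|W-w|\ge4ks)\le2\cdot4^{-k}+6n\PP(\cG^c).
\]
\end{lemma}

\begin{proof}
Let $U$ be $W$ clipped to $[x,x+3s]$. On $\cG$, the sum $\sum_j\E'(U-U^{(j)})_+^2$ is at most $s^2$, and it vanishes unless $x<W<x+4s$. Off $\cG$ it is at most $9ns^2$. The Efron--Stein inequality gives
\[
9s^2\,\PP(W\le x)\,\PP(W\ge x+3s)\le\mathrm{Var}(U)\le s^2\,\PP(x<W<x+4s)+9ns^2\,\PP(\cG^c).
\]
If $x\ge w$, this yields $\PP(W\ge x+3s)\le\frac29\PP(W>x)+2n\PP(\cG^c)$. If $x+3s\le w$, it yields $\PP(W\le x)\le\frac29\PP(W<x+4s)+2n\PP(\cG^c)$. Iterate both bounds in steps of $4s$.
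\end{proof}

\section{Proofs of the Propositions}

\subsection*{Proof of Proposition \ref{prop:key}}

The features are fixed, all constants are absolute, and $\ell$ is large. We use $n\mu=\ell^7$, $\log n\le\ell$ and $J\lesssim\ell^2$ throughout. Abbreviate
\[
u_k=u_{\lambda_k},\qquad\nu_k=1+\|u_k\|,\qquad R_k=(\widehat\Sigma+\lambda_k)^{-1},\qquad\Sigma_\mu=\Sigma+\mu .
\]
Always $\|u_k\|,\|u_k^{-i}\|\le\mu^{-1/2}\le\sqrt n$.

\emph{Step 1: changing one observation.} Let $\cG_0$ be the event $\|\Sigma_\mu^{-1/2}(\widehat\Sigma-\Sigma)\Sigma_\mu^{-1/2}\|\le1/4$. By (F1), $\PP(\cG_0^c)\le\exp(-c\ell^7)$. On $\cG_0$,
\begin{equation}\label{eq:res}
\widehat\Sigma\preceq2\Sigma_\mu,\qquad\|\Sigma_\mu^{1/2}R_k\Sigma_\mu^{1/2}\|\le2 .
\end{equation}
The normal equations give
\begin{align*}
u_k-u_k^{-j}&=n^{-1}R_k\phi_j\big(y_j-\phi_j^\top u_k^{-j}\big),\\
u_k-u_k^{(j)}&=n^{-1}R_k\Big\{\phi_j\big(y_j-\phi_j^\top u_k^{(j)}\big)-\phi_j'\big(y_j'-\phi_j'^\top u_k^{(j)}\big)\Big\}.
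\end{align*}
Let $u^*$ be either modified vector. These identities imply $1+\|u^*\|\le\nu_k+2(1+\|u^*\|)/(n\mu)$. So all three residuals are at most $2\nu_k$ in absolute value. Together with \eqref{eq:res}, this gives the following bounds on $\cG_0$, where $v$ is any vector that depends only on $D$:
\begin{gather}
\|u_k-u^*\|\le\frac{4\nu_k}{n\mu},\qquad\|\Sigma^{1/2}(u_k-u^*)\|\le\frac{8\nu_k}{n\sqrt\mu}\le\frac{8\nu_k}{\sqrt n},\label{eq:inc}\\
\sum_j\E'\langle v,u_k-u_k^{(j)}\rangle^2\le\frac{8\nu_k^2}n\,v^\top R_k(\widehat\Sigma+\Sigma)R_kv\lesssim\frac{\nu_k^2}n\|\Sigma_\mu^{-1/2}v\|^2,\label{eq:weak}\\
\Big\|\frac1n\sum_j\Sigma^{1/2}(u_k-u_k^{-j})\Big\|\le\frac{2\nu_k}n\|\Sigma^{1/2}R_k\widehat\Sigma^{1/2}\|\lesssim\frac{\nu_k}n.\label{eq:mean}
\end{gather}

\emph{Step 2: the random norms are nearly deterministic.} Take $W=\log\nu_k$ and $v=u_k/\|u_k\|$, with $v=0$ if $u_k=0$. By convexity of the norm and \eqref{eq:inc},
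\[
(W-W^{(j)})_+\le2\,|\langle v,u_k-u_k^{(j)}\rangle|/\nu_k .
\]
By \eqref{eq:inc} and \eqref{eq:weak}, Lemma~\ref{lem:conc} applies on $\cG_0$ with $s=C/\sqrt{n\mu}$. Let $\bar\nu_k\ge1$ be a median of $\nu_k$. Let $\cG$ be the part of $\cG_0$ on which $\bar\nu_k/2\le\nu_k\le2\bar\nu_k$ for all $k$. Then
\[
\PP(\cG^c)\le\exp(-c\ell^{7/2}).
\]
Define two deterministic Euclidean norms by
\[
|b|_*^2=\sum_kb_k^2\bar\nu_k^2,\qquad[b]_*^2=\E\|g_b\|_\rho^2+\mu|b|_*^2 .
\]
On $\cG$ we have $|b|_*/2\le|b|\le2|b|_*$ and $\sum_k|b_k|\nu_k\lesssim\ell|b|_*$.

Fix $b\neq0$, and put $u_b=\sum_kb_ku_k$ and $W_b=\|g_b\|_\rho=\|\Sigma^{1/2}u_b\|$. Take $v=\Sigma u_b/W_b$, or $v=0$ if $W_b=0$. Then $\|\Sigma_\mu^{-1/2}v\|\le1$ and $W_b-W_b^{(j)}\le\langle v,u_b-u_b^{(j)}\rangle$. By \eqref{eq:inc}, \eqref{eq:weak} and Minkowski's inequality over $k$, Lemma~\ref{lem:conc} applies on $\cG$ with $s=C\ell|b|_*/\sqrt n$.

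Let $p=C_0\ell^2$, where $C_0$ is so large that $9^{2J+2}e^{-p}\le e^{-2\ell}$. Let $w_b$ be a median of $W_b$. We integrate the tail bound, using $W_b\le\sqrt{Jn}\,|b|_*$, and get
\[
\|W_b-w_b\|_{L^p}\lesssim ps+\sqrt{Jn}\,|b|_*\big(6n\PP(\cG^c)\big)^{1/p}\lesssim\frac{\ell^3|b|_*}{\sqrt n}\le\ell^{-1/2}[b]_* .
\]
The same bound holds for $|w_b-(\E W_b^2)^{1/2}|$. By Markov's moment inequality,
\begin{equation}\label{eq:W}
\|W_b\|_{L^p}\le2[b]_*,\qquad\PP\big(|W_b^2-\E W_b^2|>C\ell^{-1/2}[b]_*^2\big)\le e^{-p}.
\end{equation}

\emph{Step 3: a polynomial surrogate.} Let $d=\lceil2\log_2n\rceil$ and $A_{ki}=(\Sigma+\lambda_k)^{-1}(\Sigma-\widehat\Sigma^{-i})$. Define
\[
\widetilde u_k^{-i}=(I-A_{ki}^d)u_k^{-i}=\sum_{l<d}A_{ki}^l(\Sigma+\lambda_k)^{-1}\frac1n\sum_{j\ne i}y_j\phi_j .
\]
This is a symmetric function of $D^{-i}$, and it is a sum of terms that each involve at most $d$ observations. Always $\|A_{ki}\|\le n$, so $\|\widetilde u_k^{-i}\|\le n^{Cd}$.

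On $\cG_0$, conjugating $A_{ki}$ by $(\Sigma+\lambda_k)^{1/2}$ gives a matrix of norm at most $1/4+1/(n\mu)\le1/2$. Hence $\|A_{ki}^d\|\le\sqrt{1+n}\,2^{-d}\le1/n$, and
\begin{equation}\label{eq:sur}
\|\widetilde u_k^{-i}-u_k^{-i}\|\le2\nu_k/n .
\end{equation}

Fix $(a_0,a)$ and $b$ with $a_0^2+|a|_*^2=1$ and $[b]_*=1$. In particular $|b|_*\le\mu^{-1/2}$. Build $\widetilde g_a^{-i}$ and $\widetilde g_b^{-i}$ from the surrogates, and put
\[
\chi_i(x,y)=\big(a_0y-\widetilde g_a^{-i}(x)\big)\widetilde g_b^{-i}(x),\qquad
\psi(\,\cdot\,;D^{-i})=\chi_i-\int\chi_i\,d\rho,\qquad S=\frac1n\sum_i\psi(Z_i;D^{-i}).
\]
We claim that on $\cG$,
\begin{equation}\label{eq:GS}
|G(a_0,a;b)-S|\lesssim\ell^2|b|_*/n\le\sqrt{\mu/\ell}.
\end{equation}
By \eqref{eq:sur}, removing the tildes changes $S$ by $O(\ell^2|b|_*/n)$. The empirical terms of $S$ and $G$ then coincide. With $\Delta_{a,i}=g_a-g_a^{-i}$, their population terms differ by
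\[
\frac1n\sum_i\int\big\{\Delta_{a,i}\,g_b-(a_0y-g_a)\Delta_{b,i}-\Delta_{a,i}\Delta_{b,i}\big\}\,d\rho .
\]
We have $\|g_b\|_\infty\lesssim\ell|b|_*$ and $\|a_0y-g_a\|_\infty\lesssim\ell$. So the first two terms are $O(\ell^2|b|_*/n)$ by \eqref{eq:mean}, and the third is of the same order by \eqref{eq:inc}. This proves \eqref{eq:GS}.

\emph{Step 4: decoupling.} Lemma~\ref{lem:dec} applies with $m=2d+1$, and $p/\tau\lesssim\ell^4$. Using (F2) conditionally on $D$,
\[
\|S\|_{L^p}\lesssim\Big\|\frac{\ell^2}{\sqrt n}\|\chi_1\|_{L^2(\rho)}+\frac{\ell^4}n\|\chi_1\|_\infty\Big\|_{L^p}.
\]
On $\cG$, \eqref{eq:inc} and \eqref{eq:sur} give
\[
\|\chi_1\|_{L^2(\rho)}\lesssim\ell\big(W_b+\ell|b|_*/\sqrt n\big),\qquad\|\chi_1\|_\infty\lesssim\ell^2|b|_* .
\]
By \eqref{eq:W}, the contribution of $\cG$ is $O(\ell^3/\sqrt n+\ell^6/(n\sqrt\mu))=O(\sqrt{\mu/\ell})$.

On $\cG_0\setminus\cG$ we have $\|\chi_1\|_\infty\le n^C|b|_*$, and off $\cG_0$ we have $\|\chi_1\|_\infty\le n^{Cd}|b|_*$. Multiplying by the $p$th roots of their probabilities, these two events contribute at most
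\[
\big(e^{C\ell-c\ell^{3/2}}+e^{C\ell^2-c\ell^5}\big)|b|_*\le|b|_*/n .
\]
So $\|S\|_{L^p}\lesssim\sqrt{\mu/\ell}$. With \eqref{eq:GS},
\begin{equation}\label{eq:point}
\PP\big(\cG\cap\{|G(a_0,a;b)|>C\sqrt{\mu/\ell}\}\big)\le e^{-p}.
\end{equation}

\emph{Step 5: uniformity.} Take $1/4$-nets of the two unit spheres used in Step 3, of sizes at most $9^{J+1}$ and $9^J$. The norm of a bilinear or quadratic form is at most twice its maximum absolute value on such nets. Apply \eqref{eq:W} and \eqref{eq:point} on the nets. Outside an event of probability $\PP(\cG^c)+e^{-2\ell}\le\delta/2$, the event $\cG$ holds and, for all $a_0,a,b$,
\[
|G(a_0,a;b)|\lesssim\sqrt{\mu/\ell}\,(a_0^2+|a|_*^2)^{1/2}[b]_*,\qquad|W_b^2-\E W_b^2|\le[b]_*^2/8 .
\]
The second bound and $|b|\ge|b|_*/2$ give $[b]^2\ge[b]_*^2/8$. Since also $|a|_*\le2|a|$, the proposition follows. \qed

\subsection*{Proof of Proposition \ref{prop:int}}

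If $\lambda$ lies above all the intervals, then $\lambda\ge\kappa^2n$ and $\|f_\lambda\|_\infty\le\kappa^2\ell^2/\lambda\le\nu_\lambda/n$. In this case take $a^\lambda=0$.

Otherwise, let $a^\lambda$ be the Lagrange weights at $\lambda$ for the $q$ nodes of an interval that contains $\lambda$. Let $\zeta$ be the increasing affine map of that interval onto $[-1,1]$, and let $T_m$ be the Chebyshev polynomials. Their discrete orthogonality gives
\[
\sum_k(a^\lambda_k)^2=\frac1q\Big(1+2\sum_{m=1}^{q-1}T_m(\zeta(\lambda))^2\Big)\le2 .
\]
Within the interval $\|u_{\lambda_k}\|\le2\|u_\lambda\|$, which proves the first claim.

For $x\ge0$, consider $1-(x+\lambda)\sum_ka_k^\lambda/(x+\lambda_k)$. As a function of $\lambda$, it is a polynomial of degree at most $q$ that vanishes at the nodes and equals one at $-x$. So it equals $T_q(\zeta(\lambda))/T_q(\zeta(-x))$. Since $\zeta(-x)\le-3$, its modulus is at most $1/T_q(3)\le2\cdot5^{-q}\le2/n$. Applying this to the spectrum of $\widehat\Sigma$ gives $\|\sum_ka^\lambda_ku_{\lambda_k}-u_\lambda\|\le2\|u_\lambda\|/n$. \qed

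\section{Proof of Corollary \ref{cor:rate}}

We construct a good competitor. The fixed-parameter estimates follow the approach of \cite{RR17}. The competitor is a Richardson extrapolation of ridge solutions, as in \cite{Ba21}.

Let $m=\lceil r\rceil$, $t=\log(C/\delta)$ and $\lambda\in[\lopt,4m\lopt]$. Since $2r+\gamma>1$, for small $c$ and large $n_0$ we have $\kappa^2\mu\le\lambda\le1$. We use a bounded number of events, each failing with probability $O(e^{-t})$. Put
\[
L_M=\frac1M\sum_j\phi_{\omega_j}\otimes\phi_{\omega_j},\qquad\Lambda(\omega)=\|(L+\lambda)^{-1/2}\phi_\omega\|_\rho^2,\qquad\bar f_\lambda=L(L+\lambda)^{-1}f_\rho .
\]
Let $w$ minimize $\|f_\rho-w^\top\phi_M\|_\rho^2+\lambda\|w\|^2$, and set $\bar f_{M,\lambda}=w^\top\phi_M=L_M(L_M+\lambda)^{-1}f_\rho$.

\emph{Sampling error.} This step uses only $M\gtrsim\lambda^{-\alpha}\ell$, which holds because $\beta\ge\alpha$. By (F1),
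\[
L+\lambda\preceq2(L_M+\lambda),\qquad\Sigma+\lambda\preceq2(\widehat\Sigma+\lambda).
\]
The operators $\Sigma$ and $L_M$ have the same nonzero eigenvalues. So, by (F2),
\[
\Tr[\Sigma(\Sigma+\lambda)^{-1}]\le\frac2M\sum_j\Lambda(\omega_j)\lesssim\lambda^{-\gamma}.
\]
Also,
\begin{equation}\label{eq:pop}
\|f_\rho-\bar f_{M,\lambda}\|_\rho^2+\lambda\|w\|^2=\lambda\langle f_\rho,(L_M+\lambda)^{-1}f_\rho\rangle\lesssim\lambda^{\min\{2r,1\}}\le\lambda^{1-\gamma}.
\end{equation}
The vector $(\widehat\Sigma+\lambda)(u_\lambda-w)$ is the centered sample mean of $\phi_M(x)(y-\bar f_{M,\lambda}(x))$. Multiply it by $(\Sigma+\lambda)^{-1/2}$, and split the residual into $y-f_\rho$ and $f_\rho-\bar f_{M,\lambda}$. By the last two displays, both parts satisfy (F2) with $v^2\lesssim\lambda^{-\gamma}$ and $b\lesssim\lambda^{-(1+\gamma)/2}$. Hence $\|(\Sigma+\lambda)^{1/2}(u_\lambda-w)\|\lesssim t\lambda^r$, and
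\begin{equation}\label{eq:samp}
\|f_\lambda-\bar f_{M,\lambda}\|_\rho\lesssim t\lambda^r,\qquad\|u_\lambda\|^2\lesssim t^2(1+\lambda^{2r-1}).
\end{equation}

\emph{Feature error.} We show that $\|\bar f_{M,\lambda}-\bar f_\lambda\|_\rho\lesssim\lambda^r$. For $r\le1/2$ this follows from \eqref{eq:pop} and $\|f_\rho-\bar f_\lambda\|_\rho\le R\lambda^r$.

For $r>1/2$, put $s=\min\{2r-1,1\}$, so that $\beta=2r-1+(1-s)\alpha+s\gamma$. Put $g=(L+\lambda)^{-1}f_\rho$. The resolvent identity gives
\[
\|\bar f_{M,\lambda}-\bar f_\lambda\|_\rho^2=\|\lambda(L_M+\lambda)^{-1}(L_M-L)g\|_\rho^2\le2\lambda\|(L+\lambda)^{-1/2}(L_M-L)g\|_\rho^2 .
\]
The last vector is a centered mean of terms with squared norm $\Lambda(\omega)\langle\phi_\omega,g\rangle^2$.

Split $g=g_++g_-$ into its spectral components above and below $\theta=\lambda^{\alpha-\gamma}$. The source condition gives $\|g_+\|_\rho^2\lesssim\theta^{s-1}$ and $\langle g_-,Lg_-\rangle\lesssim\theta^s$. Therefore
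\[
\E\big[\Lambda(\omega)\langle\phi_\omega,g\rangle^2\big]\lesssim\lambda^{-\gamma}\theta^{s-1}+\lambda^{-\alpha}\theta^s=2\lambda^{2r-1-\beta}.
\]
By H\"older's inequality, $\langle\phi_\omega,g\rangle^2\lesssim\langle\phi_\omega,(L+\lambda)^{s-1}\phi_\omega\rangle\lesssim\Lambda(\omega)^{1-s}$. So the squared norms are $O(\lambda^{-\alpha(2-s)})$. Since $t/M\lesssim\lambda^\beta$, (F2) gives
\[
\|\bar f_{M,\lambda}-\bar f_\lambda\|_\rho^2\lesssim\lambda^{2r}+\lambda^{1-\alpha(2-s)+2\beta}=\lambda^{2r}\big(1+\lambda^{s\gamma+\beta-\alpha}\big)\lesssim\lambda^{2r}.
\]

\emph{The competitor.} Now let $\lambda=\lopt$ and $c_j=(-1)^{j-1}\binom mj$ for $1\le j\le m$. Then
\[
\sum_jc_j=1,\qquad\sum_jc_j\frac{j\lambda}{x+j\lambda}=\prod_{j=1}^m\frac{j\lambda}{x+j\lambda}\le\Big(\frac{m\lambda}x\Big)^r\quad(x>0).
\]
It follows that $\|f_\rho-\sum_jc_j\bar f_{j\lambda}\|_\rho\le R(m\lambda)^r$. By the two preceding steps, $f=\sum_jc_jf_{j\lambda}$ satisfies $\|f-f_\rho\|_\rho\lesssim t\lambda^r$. By \eqref{eq:samp}, the remainder in \eqref{eq:main} is at most a constant times
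\[
\ell^{11}\,\frac{1+\lambda^{2r-1}}n=\ell^{11}\lambda^{2r}\big(\lambda^\gamma+\lambda^{2r+\gamma-1}\big).
\]
For small $c$ this is smaller than $\lambda^{2r}$ by a power of $n$, which proves the bound for $\fps$. For $r\le1$, apply Theorem~\ref{thm:main}(ii) and the same estimates at a grid point in $[\lopt,4\lopt]$. \qed

\section{Proof of Theorem \ref{thm:lower}}

Both constructions have standard Gaussian noise. Suppose that two regression functions differ by at most $A/\sqrt n$ in supremum norm, under the same design and features. The likelihood ratio of the two sample laws $P,P'$ then has second moment at most $e^{A^2}$. By the Cauchy--Schwarz inequality, every event $E$ satisfies
\begin{equation}\label{eq:com}
P'(E)\ge e^{-A^2}P(E)^2 .
\end{equation}

\emph{Part (i).} Take $\phi\equiv1$ and $f_\rho\equiv\theta\in\{1,1+n^{-1/2}\}$. Then $f_\lambda=\bar y/(1+\lambda)$, where $\bar y$ is the sample mean. Under $\theta=1$, the event $1+2n^{-1/2}\le\bar y\le2$ has probability bounded below. On this event $\|u_\lambda\|\le2$, and the path passes through both values of $\theta$ at parameters larger than $\mu$. Any estimator is at distance at least $n^{-1/2}/2$ from one of the two values. Split the event according to which one, keep the more likely part, and apply \eqref{eq:com}.

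\emph{Part (ii).} Let $N=\lfloor\sqrt n\rfloor$, $\eta=1/16$ and $\mathcal X=\{0,\dots,N\}$. Give mass $1/2$ to the point $0$ and mass $1/(2N)$ to each other point. For $\omega$ uniform on $\{\pm1\}^{N+1}$, let $\phi(0,\omega)=\sqrt{\eta/N}\,\omega(0)$ and $\phi(j,\omega)=\omega(j)$ for $j\ge1$. Thus $K=\mathrm{diag}(\eta/N,1,\dots,1)$. Take $f_\rho=\theta\mathbf 1\{x=0\}$, where $\theta$ is one of
\[
\theta_0=\sqrt{2N/n},\qquad\theta_\pm=\theta_0\pm A/\sqrt n .
\]
The absolute constant $A$ is chosen at the end. The implied constants below do not depend on it once $N\ge A^4$.

Let $n_j$ and $\bar y_j$ be the count and the mean response at $j$. Put $w_0=2n_0/n$, and for $j\ge1$ put $w_j=2Nn_j/n$ and $\zeta_j=\sqrt{n_j}\,\bar y_j$. Note that $\E|w_j-1|\le\sqrt{2/N}$. Let $E$ be the event that all $w_j\in[1/2,2]$ and
\[
|w_0-1|+|\bar y_0-\theta_0|\le\frac C{\sqrt n},\qquad\Big|\sum_{j\ge1}(\zeta_j^2-1)\Big|+\sum_{j\ge1}|w_j-1|\zeta_j^2\le C\sqrt N .
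\]
By the Chernoff, Chebyshev and Markov inequalities, $E$ has probability at least $3/4$ under $\theta_0$ for a suitable $C$.

Let $K_M$ be the random feature kernel matrix on $\mathcal X$, and let $P=\mathrm{diag}(n_j/n)$. When $K_M$ is invertible, the vector of fitted values is $f_\lambda=(P+\lambda K_M^{-1})^{-1}P\bar y$, and $\|u_\lambda\|^2=f_\lambda^\top K_M^{-1}f_\lambda$. As $K_M\to K$, the fitted values converge uniformly over $E$ and over $\lambda>0$. With $z=2N\lambda$, their limits are
\[
\frac{\eta w_0}{\eta w_0+z}\,\bar y_0\quad\text{at }0,\qquad\frac{w_j}{w_j+z}\,\bar y_j\quad\text{at }j\ge1 .
\]
For large $M$, we add to $E$ the requirements that $K_M\succeq K/2$ and that the fitted values are within $1/n$ of these limits. The probability of $E$ remains at least $1/2$.

On $E$ we have $\|u_\lambda\|^2\lesssim N^2/n\le1$ for all $\lambda$. Put $h(z)=z/(\eta+z)$, so that $h(\eta/z)=1/(1+z)$. Uniformly in $z$, the points $j\ge1$ contribute to the excess risk
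\[
\frac1n\sum_{j\ge1}\frac{w_j\zeta_j^2}{(w_j+z)^2}+O(1/n)=\frac Nn\big\{h(\eta/z)^2+O(N^{-1/2})\big\}.
\]
Under $\theta_\pm$, the point $0$ contributes $\frac12\big(\theta_0h(z)\pm A/\sqrt n+O(n^{-1/2})\big)^2$. With $\epsilon=A\sqrt{2/N}$ and $\Psi(z)=h(z)^2+h(\eta/z)^2$, we obtain
\[
\frac nN\|f_\lambda-f_\rho\|_\rho^2=\Psi(z)\pm\epsilon h(z)+O(N^{-1/2}).
\]

The function $\Psi$ is invariant under $z\mapsto\eta/z$, with $\Psi(1/4)=1.28$ and $\Psi(0+)=1$. Consider $z\ge1/4$ under $\theta_+$, or $z\le1/4$ under $\theta_-$. If $\Psi(z)\ge1.2$, then moving $z$ towards zero lowers $\Psi\pm\epsilon h$ by at least $0.1$. Otherwise $z$ lies outside a fixed neighborhood of $1/4$, and replacing $z$ by $\eta/z$ lowers $\Psi\pm\epsilon h$ by
\[
\epsilon\,|h(z)-h(\eta/z)|\ge c'\epsilon,
\]
where $c'>0$ is absolute. Raising the new value to $2N\mu$, if necessary, changes $\Psi\pm\epsilon h$ by only $O(N\mu)=o(N^{-1/2})$. For a large constant $A$, it follows in both cases that
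\[
\mathrm{Reg}(f_\lambda)\ge\sqrt N/n\ge n^{-3/4}/2 .
\]
Under $\theta_0$, one of the events $E\cap\{2N\widetilde\lambda\ge1/4\}$ and $E\cap\{2N\widetilde\lambda\le1/4\}$ has probability at least $1/4$. By \eqref{eq:com}, it has probability at least $e^{-A^2}/16$ under $\theta_+$ or $\theta_-$, respectively. \qed

\begin{thebibliography}{99}\small

\bibitem{Ba21} F. Bach. On the effectiveness of Richardson extrapolation in data science. \emph{SIAM J. Math. Data Sci.}, 3, 2021.

\bibitem{BY20} P. C. Bellec and D. Yang. The cost-free nature of optimally tuning Tikhonov regularizers and other ordered smoothers. \emph{ICML}, 2020.

\bibitem{BMM19} G. Blanchard, P. Math\'e and N. M\"ucke. Lepskii principle in supervised learning. arXiv:1905.10764, 2019.

\bibitem{BLM13} S. Boucheron, G. Lugosi and P. Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.

\bibitem{Br96} L. Breiman. Stacked regressions. \emph{Machine Learning}, 24, 1996.

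\bibitem{CD07} A. Caponnetto and E. De Vito. Optimal rates for the regularized least-squares algorithm. \emph{Found. Comput. Math.}, 7, 2007.

\bibitem{CY10} A. Caponnetto and Y. Yao. Cross-validation based adaptation for regularization operators in learning theory. \emph{Anal. Appl.}, 8, 2010.

\bibitem{DPR10} E. De Vito, S. Pereverzyev and L. Rosasco. Adaptive kernel methods using the balancing principle. \emph{Found. Comput. Math.}, 10, 2010.

\bibitem{EI20} A. Eskenazis and P. Ivanisvili. Polynomial inequalities on the Hamming cube. \emph{Probab. Theory Related Fields}, 178, 2020.

\bibitem{JRT08} A. Juditsky, P. Rigollet and A. B. Tsybakov. Learning by mirror averaging. \emph{Ann. Statist.}, 36, 2008.

\bibitem{Lin24} S.-B. Lin. Adaptive parameter selection for kernel ridge regression. \emph{Appl. Comput. Harmon. Anal.}, 73, 2024.

\bibitem{Mi17} S. Minsker. On some extensions of Bernstein's inequality for self-adjoint operators. \emph{Statist. Probab. Lett.}, 127, 2017.

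\bibitem{MS24} T. Misiakiewicz and B. Saeed. A non-asymptotic theory of kernel ridge regression: deterministic equivalents, test error, and GCV estimator. arXiv:2403.08938, 2024.

\bibitem{NM26} M. Nguyen and N. M\"ucke. A smoothed discrepancy principle for random feature methods and neural networks. arXiv:2609.21017, 2026.

\bibitem{OZ16} R. O'Donnell and Y. Zhao. Polynomial bounds for decoupling, with applications. \emph{Computational Complexity Conference}, 2016.

\bibitem{PWRT21} P. Patil, Y. Wei, A. Rinaldo and R. J. Tibshirani. Uniform consistency of cross-validation estimators for high-dimensional ridge regression. \emph{AISTATS}, 2021.

\bibitem{PS86} I. Pinelis and A. Sakhanenko. Remarks on inequalities for large deviation probabilities. \emph{Theory Probab. Appl.}, 30, 1986.

\bibitem{RR07} A. Rahimi and B. Recht. Random features for large-scale kernel machines. \emph{NeurIPS}, 2007.

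\bibitem{RR17} A. Rudi and L. Rosasco. Generalization properties of learning with random features. \emph{NeurIPS}, 2017.

\bibitem{Tr15} J. A. Tropp. An introduction to matrix concentration inequalities. \emph{Found. Trends Mach. Learn.}, 8, 2015.

\bibitem{VDL06} A. W. van der Vaart, S. Dudoit and M. J. van der Laan. Oracle inequalities for multi-fold cross validation. \emph{Statistics \& Decisions}, 24, 2006.

\bibitem{W26} C. Wang. On the optimality of random features under general conditions: misspecified cases and robust learning. arXiv:2610.18333, 2026.

\bibitem{WCW} C. Wang, Z. Chen and Y. Wang. Adaptive regularization for random features: a neighboring early-stopping rule with oracle-rate guarantees. arXiv:2608.25513, 2026.

\bibitem{Wo92} D. H. Wolpert. Stacked generalization. \emph{Neural Networks}, 5, 1992.

\end{thebibliography}
\end{document}
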